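\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}

\renewcommand{\hat}{\widehat}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\ones}{\bm 1}
\newcommand{\be}{\bm e}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{example}{Example}

\title{Kemeny's constant across general cuts of an undirected graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a connected weighted undirected graph is cut into $k$ connected pieces, and the removed edges are replaced by loops, then the Kemeny constants of the pieces add up to at least $\tau_k$, the sum of the relaxation times of the graph other than the $k-1$ largest. For a cut-edge, this is the upper bound on the centrality given in [Bini, Kirkland, Latouche, Meini 2024]. We prove a converse: every such graph with more than $k$ vertices can be cut into exactly $k$ connected pieces for which the sum is $O(k)\,\tau_k$, and the order $k$ is optimal. The main step implies that the inverse of a symmetric nonsingular M-matrix has a Nystr\"om approximation with $k$ columns whose trace error is within an absolute constant of the best rank-$k$ error. For general positive definite matrices the optimal factor is $k+1$. We also show that $k$ prescribed absorbing vertices can be separated while increasing the $\ell_p$ norm of the decay times by a factor at most $k$, if $0<p\le1$ or $p=\infty$. For $1<p<\infty$ there is no bounded factor, already when $k=2$.
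\end{abstract}

\section{Introduction}
Consider a connected weighted undirected graph $G$ on $n$ vertices. Its relaxation times $t_1\ge\cdots\ge t_{n-1}$ are the numbers $1/(1-\lambda)$, where $\lambda\ne1$ runs over the eigenvalues of the transition matrix $P$ of the random walk. Their sum is Kemeny's constant $\kappa(G)$. Building on Altafini et al.~\cite{abcmp}, Bini, Kirkland, Latouche and Meini \cite{bklm} express the centrality of a cut-edge $e$ as
\[
c(e)=\kappa(G)-\kappa(\hat G_1)-\kappa(\hat G_2),
\]
where $\hat G_1,\hat G_2$ are the two pieces left when $e$ is replaced by loops at its endpoints. They show that the walks on the pieces are the stochastic complements of $P$, and they obtain the bound $c(e)\le t_1$ from eigenvalue interlacing.

The bottlenecks of a network often consist of many edges. The same construction applies to any partition $\cS$ of the vertices into $k$ connected sets. It gives pieces $\hat G_1,\ldots,\hat G_k$ and a centrality $c(\cS)=\kappa(G)-\sum_i\kappa(\hat G_i)$. The bound of \cite{bklm} becomes $c(\cS)\le t_1+\cdots+t_{k-1}$, that is,
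\begin{equation}\label{eq:lower}
\sum_{i=1}^k\kappa(\hat G_i)\ge\tau_k,\qquad \tau_k=\sum_{j\ge k}t_j .
\end{equation}
Thus a cut can at best remove the $k-1$ slowest modes of the walk. We ask how nearly this can be achieved: if $\tau_k$ is small, can the network be divided into $k$ districts, each of which is quickly traversed using only its own edges? The tools available for a cut-edge do not answer this question. A general cut is a perturbation of high rank, and Kemeny's constant of a piece can be much larger than that of the corresponding stochastic complement.

Our main result (Theorem~\ref{th:main}) is that for every $G$ and every $k<n$ there is a partition into exactly $k$ connected sets such that
\begin{equation}\label{eq:main}
\sum_{i=1}^k\kappa(\hat G_i)\le 836\,k\,\tau_k .
\end{equation}
No gap in the spectrum is assumed. The factor cannot be smaller than $k$, even if any fixed larger number of pieces is allowed. For planar graphs, in contrast, at most $2k-1$ pieces suffice to reach $6\tau_k$ (Theorem~\ref{th:planar}).

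The proof of \eqref{eq:main} has two parts, each of independent interest. The first (Theorem~\ref{th:ground}) finds a set $T$ of exactly $k$ vertices, with complement $U$, such that
\begin{equation}\label{eq:ground}
\tau_k\le\trace\bigl((I-P_{UU})^{-1}\bigr)\le836\,\tau_k .
\end{equation}
The middle term is the nuclear Nystr\"om error that controls the compression of reversible Markov chains in the work of Fornace and Lindsey \cite{fl}. Volume sampling \cite{drvw,bw} gives \eqref{eq:ground} with the factor $k+1$, which is optimal for general positive semidefinite matrices \cite{drvw}. It gives a constant factor if the number of selected indices exceeds $k$ by a fixed proportion \cite{gs}. We show that for Laplacians, and for symmetric nonsingular M-matrices, a constant factor is possible with no extra indices.

The second part (Theorem~\ref{th:terminals}) separates any $k$ prescribed vertices while multiplying the trace in \eqref{eq:ground} by at most $k$. The same factor, which is best possible, can be obtained for the $\ell_p$ norm of the eigenvalues of $(I-P_{UU})^{-1}$ whenever $0<p\le1$ or $p=\infty$. One might expect the intermediate exponents to follow. In fact, for each $1<p<\infty$ the loss is unbounded already for $k=2$, and the $\ell_p$ analogue of \eqref{eq:main} is false (Theorem~\ref{th:counter}). So Kemeny's constant corresponds to the largest finite exponent that can be controlled across a cut.

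Several earlier works are close to ours. Kemeny's constant is expressed through stochastic complements in \cite{bdkm}. Abiad et al.~\cite{abiad} bound it through quotient matrices and estimate its change under edge deletions that preserve connectivity. Oveis Gharan and Trevisan \cite{ogt} use a higher eigenvalue to partition a graph into induced subgraphs of large conductance. Alev et al.~\cite{aalo} obtain pieces of small resistance diameter by removing a fixed fraction of the edges. Our use of random spanning forests builds on the forest formula for Kemeny's constant \cite{kz} and on the forest measures of \cite{ag,kkw}. We are not aware of an earlier bound of the form \eqref{eq:main} or \eqref{eq:ground}.

Section~\ref{sec:prel} fixes the notation and recalls volume sampling. Section~\ref{sec:ground} proves \eqref{eq:ground}, and Section~\ref{sec:terminals} treats cuts that separate prescribed vertices. In Section~\ref{sec:main} we deduce \eqref{eq:main}, show that its order is optimal, and consider planar graphs. Section~\ref{sec:counter} contains the counterexample for $1<p<\infty$, and Section~\ref{sec:conc} some closing comments.

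\section{Preliminaries}\label{sec:prel}
Throughout, $G$ is a connected graph with vertex set $V$, $|V|=n\ge2$, and symmetric nonnegative adjacency matrix $A=(a_{xy})$. Loops are allowed. We set $d=A\ones$, $D=\diag(d)$, $P=D^{-1}A$, $L=D-A$, and $\vol(S)=\sum_{x\in S}d_x$. For $f,g\in\RR^V$ let
\[
\langle f,g\rangle=\sum_xd_xf(x)g(x),\qquad \|f\|^2=\langle f,f\rangle,\qquad \cE(f,g)=f^\top Lg .
\]
The \emph{energy} of $f$ is $\cE(f)=\cE(f,f)=\sum_{\{x,y\}}a_{xy}(f(x)-f(y))^2$. The function $f$ is \emph{harmonic} at $x$ if $(Lf)(x)=0$. We write $\be_x$ for the indicator of $x$, $|\cdot|$ for the Euclidean norm, $\alpha_+=\max(\alpha,0)$, and $\succeq$ for the positive semidefinite order. For a positive sequence $s$, put $\|s\|_p=(\sum_js_j^p)^{1/p}$ and $\|s\|_\infty=\max_js_j$; we call this the $\ell_p$ norm also when $p<1$.

Recall that the Schur complement of $L$ onto a nonempty set $S$ is the Laplacian of a weighted graph on $S$. If $f$ is harmonic outside $S$, then its energy in that graph equals $\cE(f)$.

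\subsection{Kemeny's constant and absorbing sets}
Let $\phi_0,\ldots,\phi_{n-1}$ be eigenvectors of $P$, orthonormal for $\langle\cdot,\cdot\rangle$, with $\phi_0$ constant and
\[
(I-P)\phi_j=\phi_j/t_j\quad(j\ge1),\qquad t_1\ge\cdots\ge t_{n-1}>0 .
\]
Then $\kappa(G)=\sum_jt_j$. A graph with one vertex has Kemeny's constant $0$.

For a nonempty set $T\subseteq V$ with complement $U$, let $s_1(T)\ge s_2(T)\ge\cdots$ be the eigenvalues of $(I-P_{UU})^{-1}$. We call them the \emph{decay times} of the walk absorbed at $T$. They are the eigenvalues of the form $\|f\|^2$ relative to $\cE(f)$ on the space $\cF_T$ of functions vanishing on $T$. Put
\[
\gamma(T)=\sum_js_j(T)=\sum_{x\in U}d_xR(x,T),\qquad \gamma(V)=0,
\]
where $R(x,T)=(L_{UU}^{-1})_{xx}$ is the effective resistance between $x$ and $T$. By Cauchy interlacing \cite{hj},
\begin{equation}\label{eq:interlace}
s_j(T)\ge t_{j+|T|-1},\qquad\text{so that}\qquad\gamma(T)\ge\tau_{|T|}.
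\end{equation}

\begin{lemma}\label{lem:trace}
Let $q$ be a positive semidefinite quadratic form on $\RR^V$ with $q(\ones)=0$. If $\|f\|^2\le q(f)$ on a subspace $\cF\subseteq\cF_T$ of codimension at most $b$, then
\[
\sum_{j>b}s_j(T)\le\sum_{j\ge1}t_j\,q(\phi_j).
\]
\end{lemma}
\begin{proof}
Let $(f_i)$ be an $\cE$-orthonormal basis of $\cF$. By interlacing, the left side is at most $\sum_i\|f_i\|^2\le\sum_iq(f_i)$. This is at most the trace of $q$ relative to $\cE$ on the space of functions modulo constants, in which $(\sqrt{t_j}\,\phi_j)_{j\ge1}$ is an $\cE$-orthonormal basis.
\end{proof}

Let $e_m$ denote the $m$th elementary symmetric polynomial. For a nonnegative sequence $s$ and integers $0\le b\le m$,
\begin{equation}\label{eq:sym}
(m+1-b)\,e_{m+1}(s)\le e_m(s)\sum_{j>b}s_j ,
\end{equation}
because each monomial of $e_{m+1}$ has at least $m+1-b$ indices greater than $b$. The next lemma is the volume sampling bound of \cite{drvw,gs}. We include its short proof.

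\begin{lemma}\label{lem:volume}
Let $\emptyset\ne Z\subseteq V$, and let $0\le b\le m\le n-|Z|$ be integers. There is a set $T\supseteq Z$ with $|T|=|Z|+m$ and
\[
\gamma(T)\le\frac{m+1}{m+1-b}\sum_{j>b}s_j(Z).
\]
\end{lemma}
\begin{proof}
Let $U=V\setminus Z$ and $K=(I-P_{UU})^{-1}$. For $Y\subseteq U$, Jacobi's identity for the minors of an inverse gives
\[
\gamma(Z\cup Y)\det K_{YY}=\sum_{x\in U\setminus Y}\det K_{Y\cup\{x\},Y\cup\{x\}}.
\]
Hence the mean of $\gamma(Z\cup Y)$ over the sets $Y$ of size $m$, with the positive weights $\det K_{YY}$, is $(m+1)e_{m+1}(s(Z))/e_m(s(Z))$. Now apply \eqref{eq:sym}.
\end{proof}

\subsection{Partitions and spanning forests}
Let $\cS=(S_1,\ldots,S_k)$ be a partition of $V$ into nonempty sets. Remove every edge joining different sets, and add its weight to the loops at both endpoints. The resulting graph has the same degrees as $G$. We denote its Laplacian by $\hat L$ and its piece on $S_i$ by $\hat G_i$. The partition is \emph{connected} if all the pieces are connected. In that case, let $\hat t_1\ge\cdots\ge\hat t_{n-k}$ be the relaxation times of all the pieces, listed together. Since $L\succeq\hat L$, we have $\hat t_j\ge t_{j+k-1}$, which proves \eqref{eq:lower}.

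Given $T=\{v_1,\ldots,v_k\}$, a \emph{$T$-partition} is a connected partition with $v_i\in S_i$ for all $i$. We write $\hat s_1\ge\cdots\ge\hat s_{n-k}$ for the decay times of the cut graph absorbed at $T$. Applying \eqref{eq:interlace} to each piece gives
\begin{equation}\label{eq:pieces}
\sum_i\kappa(\hat G_i)\le\sum_j\hat s_j .
\end{equation}

We use the matrix-tree theorem in the following form \cite{chaiken}. For $T\subseteq V$, possibly empty, and $U=V\setminus T$,
\begin{equation}\label{eq:forest}
\det\bigl((L+zD)_{UU}\bigr)=\sum_F\wt(F)\prod_{C:\,C\cap T=\emptyset}\bigl(z\vol(C)\bigr).
\end{equation}
Here $F$ runs over the spanning forests with at most one vertex of $T$ in each tree, $\wt(F)$ is the product of the edge weights, and $C$ runs over the vertex sets of the trees. The formula also holds for disconnected graphs.

\begin{Remark}\label{rem:mass}
Loops do not affect $L$. By adding loops, we can make $d$ proportional to any given positive vector. Multiplying $d$ by a constant multiplies all the relaxation and decay times by that constant. Our results therefore hold when the $d_x$ are arbitrary positive \emph{masses}, with $I-P=D^{-1}L$, and we may prescribe the masses freely in examples.
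\end{Remark}

\section{Absorbing sets of prescribed size}\label{sec:ground}
In this section we show that the lower bound \eqref{eq:interlace} is attained up to an absolute constant.

\begin{theorem}\label{th:ground}
Let $G$ be a connected weighted undirected graph and let $1\le k<n$. There is a set $T$ of exactly $k$ vertices with $\gamma(T)\le836\,\tau_k$.
\end{theorem}

We start from a good set with $k+r$ vertices. If $2r$ of them are individually cheap to remove, then $r$ can be removed at once. Otherwise, the graph has many disjoint regions that the walk leaves slowly. We use those regions to build a smaller absorbing set whose value is bounded directly in terms of $\tau_k$. Since this bound does not involve the value of the old set, the errors do not accumulate.

Let $|T|\ge2$. For $v\in T$, let $h_v(x)$ be the probability that the walk started at $x$ first meets $T$ at $v$. Thus $h_v$ is harmonic outside $T$, agrees with $\be_v$ on $T$, and $\sum_vh_v=\ones$. Define
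\[
\delta_v=\cE(h_v)>0,\qquad g_v=(2h_v-1)_+,\qquad\sigma_v=\|g_v\|^2/\delta_v .
\]
The functions $g_v$ are nonzero, have disjoint supports, and satisfy $\cE(g_v)\le4\delta_v$.

\begin{lemma}\label{lem:harmonic}
We have $\sum_{v\in T}\|h_v-g_v\|^2/\delta_v\le2\gamma(T)$.
\end{lemma}
\begin{proof}
The function $h_v-g_v=\min(h_v,1-h_v)$ vanishes on $T$. Fix $x\notin T$, and write $R=R(x,T)$ and $h=h_v(x)$. In the Schur complement onto $T\cup\{x\}$, the edges from $x$ to $T$ have total weight $1/R$, and the edge $\{x,v\}$ has weight $h/R$. Keeping only the edges at $x$ in the energy of $h_v$, we find
\[
\delta_v\ge\frac{h(1-h)^2+(1-h)h^2}{R}=\frac{h(1-h)}R .
\]
Since $\min(h,1-h)^2\le2h\cdot h(1-h)$, it follows that
\[
(h_v(x)-g_v(x))^2/\delta_v\le2R(x,T)\,h_v(x).
\]
Sum over $v$, multiply by $d_x$, and sum over $x$.
\end{proof}

\begin{lemma}\label{lem:remove}
Let $T'\subseteq T$ have $2r$ elements, $r\ge1$. There is a set $Y\subset T'$ with $|Y|=r$ and
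\[
\gamma(T\setminus Y)\le9\gamma(T)+4\sum_{v\in Y}\sigma_v .
\]
\end{lemma}
\begin{proof}
The matrix $\Lambda=(\cE(h_v,h_w))_{v,w\in T}$ is the Schur complement of $L$ onto $T$. It is a Laplacian with diagonal entries $\delta_v$. Divide $T'$ into two classes so as to maximize the total weight $-\sum\Lambda_{vw}$ between the classes. Each $v\in T'$ is then joined to its own class with weight at most $\delta_v/2$, since otherwise moving $v$ would increase the total. Let $Y$ consist of $r$ elements of a class of size at least $r$. By diagonal dominance,
\[
\Lambda_{YY}\succeq\tfrac12\diag(\delta_v)_{v\in Y}.
\]

The space $\cF_{T\setminus Y}$ is the $\cE$-orthogonal sum of $\cF_T$ and the span of the $h_v$, $v\in Y$. With the Gram matrix $\Gamma=(\langle h_v,h_w\rangle)_{v,w\in Y}$, this gives
\[
\gamma(T\setminus Y)=\gamma(T)+\trace(\Lambda_{YY}^{-1}\Gamma)\le\gamma(T)+2\sum_{v\in Y}\frac{\|h_v\|^2}{\delta_v}.
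\]
Finally, use $\|h_v\|^2\le2\|g_v\|^2+2\|h_v-g_v\|^2$ and Lemma~\ref{lem:harmonic}.
\end{proof}

The next lemma builds the new absorbing set. Its first step, comparing disjointly supported functions with the slow eigenvectors, is in the spirit of the structure theorem of \cite{psz}.

\begin{lemma}\label{lem:sample}
Let $1\le\ell\le k<n$ and $\varepsilon>0$. Suppose that $g_1,\ldots,g_\ell$ are nonzero functions with disjoint supports and $\cE(g_i)\le\varepsilon\|g_i\|^2$. Then there are a set $Z$ of $\ell$ vertices and an integer $b$ such that
\[
0\le b\le k-\ell+16\varepsilon\tau_k,\qquad\sum_{j>b}s_j(Z)\le9\tau_k .
\]
\end{lemma}
\begin{proof}
Normalize $\|g_i\|=1$, and let $\cG$ be the span of the $g_i$. At most two of these functions vary along any given edge, so $\cE(g)\le2\varepsilon\|g\|^2$ for all $g\in\cG$. If $g$ is the orthogonal projection of $\phi_j$ on $\cG$, with $j\ge1$, then
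\[
\|g\|^2=\langle g,\phi_j\rangle=t_j\cE(g,\phi_j)\le\sqrt{t_j\cE(g)}\le\sqrt{2\varepsilon t_j}\,\|g\| .
\]
Thus $\sum_i\langle g_i,\phi_j\rangle^2\le2\varepsilon t_j$. Let $Q$ be the orthogonal projection on the span of $\phi_k,\ldots,\phi_{n-1}$, so that $I-Q$ has rank $k$. Summing over $j\ge k$ gives
\begin{equation}\label{eq:Qg}
\sum_i\|Qg_i\|^2\le2\varepsilon\tau_k .
\end{equation}

For each $i$, choose a random vertex $z_i$, equal to $x$ with probability $d_xg_i(x)^2$. These vertices are distinct. Put $Z=\{z_1,\ldots,z_\ell\}$, and define $B:\RR^V\to\RR^\ell$ by
\[
(Bf)_i=f(z_i)/g_i(z_i).
\]
For every outcome, $|Bg|=\|g\|$ on $\cG$ and $B=0$ on $\cF_Z$. For every fixed $f$ we have $\EE|Bf|^2\le\|f\|^2$, because the supports are disjoint. By this bound and \eqref{eq:Qg}, the random variables
\[
X_1=\sum_i|BQg_i|^2,\qquad X_2=\sum_{j\ge k}t_j|B\phi_j|^2
\]
satisfy $\EE\bigl(X_1/(2\varepsilon\tau_k)+X_2/\tau_k\bigr)\le2$. Fix an outcome with $X_1\le4\varepsilon\tau_k$ and $X_2\le2\tau_k$.

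The restriction of $BQ$ to $\cG$ has at most $16\varepsilon\tau_k$ singular values greater than $1/2$. Hence $|BQg|\le\|g\|/2$ on a subspace $\cG_0\subseteq\cG$ of dimension at least $\ell-16\varepsilon\tau_k$. For $g\in\cG_0$,
\[
|B(I-Q)g|\ge\tfrac12\|g\|\ge\tfrac12\|(I-Q)g\| .
\]
Therefore $\cX=(I-Q)\cG_0$ has the same dimension as $\cG_0$, and $\|u\|\le2|Bu|$ for all $u\in\cX$.

Set $b=k-\dim\cX$. The subspace $\cF=\{f\in\cF_Z:(I-Q)f\in\cX\}$ has codimension at most $b$ in $\cF_Z$. For $f\in\cF$ we have $B(I-Q)f=-BQf$, and so
\[
\|f\|^2=\|Qf\|^2+\|(I-Q)f\|^2\le\|Qf\|^2+4|BQf|^2 .
\]
Lemma~\ref{lem:trace} now yields $\sum_{j>b}s_j(Z)\le\tau_k+4X_2\le9\tau_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ground}]
Let $r\ge0$ be the least integer for which some set $T$ has
\[
|T|=k+r,\qquad\gamma(T)\le36\tau_k .
\]
We first check that $r\le k$. If $n\le2k$, take $T=V$. Otherwise, fix a vertex $z$ and let $Q$ be as in the preceding proof. Lemma~\ref{lem:trace}, with $q(f)=\|Qf\|^2$ and $\cF=\{f\in\cF_{\{z\}}:Qf=f\}$, gives $\sum_{j>k}s_j(\{z\})\le\tau_k$. Lemma~\ref{lem:volume}, with $b=k$ and $m=2k-1$, then gives a set of $2k$ vertices with $\gamma\le2\tau_k$.

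If $r=0$ we are done. Assume $1\le r\le k$, and fix a corresponding set $T$. We claim that at least $2r$ vertices $v\in T$ satisfy
\begin{equation}\label{eq:cheap}
\sigma_v\le128\tau_k/r .
\end{equation}
Suppose not. Then we can choose $\ell=k-r+1$ vertices of $T$ that violate \eqref{eq:cheap}. For each of them,
\[
\cE(g_v)\le4\delta_v\le\frac r{32\tau_k}\|g_v\|^2 .
\]
Lemma~\ref{lem:sample} gives a set $Z$ of size $k-r+1$ and an integer $0\le b\le3r/2-1$ with $\sum_{j>b}s_j(Z)\le9\tau_k$. Take $m=2r-2$. Then $m+1-b\ge r/2>0$, so $b\le m$, and also $|Z|+m=k+r-1<n$. Lemma~\ref{lem:volume} produces a set of size $k+r-1$ with
\[
\gamma\le\frac{2r-1}{r/2}\,9\tau_k\le36\tau_k .
\]
This contradicts the minimality of $r$ and proves the claim.

Apply Lemma~\ref{lem:remove} to $2r$ vertices satisfying \eqref{eq:cheap}. The set $T\setminus Y$ has exactly $k$ elements, and
\[
\gamma(T\setminus Y)\le9\cdot36\tau_k+4\cdot128\tau_k=836\tau_k .\qedhere
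\]
\end{proof}

The theorem has the following consequence for low-rank approximation.

\begin{corollary}\label{cor:nystrom}
Let $M$ be a symmetric nonsingular M-matrix of order $N$, and let $\mu_1\ge\cdots\ge\mu_N$ be the eigenvalues of $K=M^{-1}$. For $1\le k<N$ there is a set $Y$ of $k$ indices such that
\[
\trace\bigl(K-K_{:,Y}K_{YY}^{-1}K_{Y,:}\bigr)\le836\sum_{j>k}\mu_j .
\]
\end{corollary}
\begin{proof}
The vector $u=K\ones$ is positive. With $W=\diag(u)$, the matrix $WMW$ has nonpositive off-diagonal entries and row sums $u_x$. It is therefore obtained from the Laplacian of a connected graph on $\{0,1,\ldots,N\}$ by deleting row and column $0$. Give mass $u_x^2$ to each $x\ge1$, and mass $H$ to vertex $0$.

Then $s_j(\{0\})=\mu_j$, so $\tau_{k+1}\le\sum_{j>k}\mu_j$ by \eqref{eq:interlace}. Theorem~\ref{th:ground} gives a set $T$ of size $k+1$ with $\gamma(T)\le836\sum_{j>k}\mu_j$. If $0\notin T$, then $\gamma(T)\ge HR(0,T)\ge H/\sum_xu_x$, which is impossible for large $H$. Hence $T=\{0\}\cup Y$. If $U$ is the set of remaining indices, then $\gamma(T)=\trace(M_{UU}^{-1})$, and $M_{UU}^{-1}$ is the Schur complement of $K_{YY}$ in $K$.
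\end{proof}

\section{Cuts that separate prescribed vertices}\label{sec:terminals}
The walk absorbed at $T$ may use all the edges of $G$ and stop at any vertex of $T$. After a cut, it must reach one assigned vertex through its own piece. The following theorem bounds the cost of this restriction.

\begin{theorem}\label{th:terminals}
Let $G$ be a connected weighted undirected graph, and let $T$ be a set of $k$ vertices, $1\le k<n$. For each $p\in(0,1]\cup\{\infty\}$ there is a $T$-partition, possibly depending on $p$, such that
\[
\|\hat s\|_p\le k\,\|s(T)\|_p .
\]
\end{theorem}

\subsection{The case $p\le1$}
\begin{proof}[Proof of Theorem~\ref{th:terminals} for $p\le1$]
Let $T=\{v_1,\ldots,v_k\}$ and $U=V\setminus T$. Let $\cS$ run over all partitions with $v_i\in S_i$, connected or not. Consider a forest in \eqref{eq:forest} with $j$ trees that miss $T$. It survives the cut for exactly $k^j$ partitions, since each of these trees may be assigned to any of the $k$ sets. The cut does not change the degrees, and hence
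\begin{equation}\label{eq:identity}
\sum_{\cS}\det\bigl((\hat L+zD)_{UU}\bigr)=\det\bigl((L+kzD)_{UU}\bigr).
\end{equation}

Taking $z=0$ shows that the numbers $\det\hat L_{UU}/\det L_{UU}$ form a probability distribution. It is supported on the $T$-partitions. For $z>0$, discard the nonnegative terms of \eqref{eq:identity} that come from the other partitions, and divide by $\det L_{UU}$. We obtain
\[
\EE\prod_j(1+z\hat s_j)\le\prod_j(1+kzs_j(T)).
\]
By Jensen's inequality,
\[
\EE\sum_j\log(1+z\hat s_j)\le\sum_j\log(1+kzs_j(T)).
\]
For $p=1$, divide by $z$ and let $z\to0$. For $0<p<1$, integrate against $z^{-1-p}\,dz$ on $(0,\infty)$; the integral of $\log(1+zs)$ is a positive finite constant times $s^p$. In both cases $\EE\sum_j\hat s_j^{\,p}\le k^p\sum_js_j(T)^p$, so some $T$-partition satisfies the bound.
\end{proof}

\subsection{The case $p=\infty$}
This case is not needed for \eqref{eq:main}, but it completes the classification of exponents. It rests on a spectral analogue of the decompositions of graphs under degree constraints of Lov\'asz and Stiebitz \cite{lovasz,stiebitz}. The proof combines a minimum cut with the standard method of positive supersolutions; see \cite{kpp} for the latter. Write $L_S$ for the Laplacian of the subgraph induced on $S$.

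\begin{lemma}\label{lem:split}
Consider a weighted undirected graph on a set $U$, not necessarily connected, and functions $q_1,\ldots,q_k:U\to\RR$ such that $L_U+\diag(q_1+\cdots+q_k)\succeq0$. Then $U$ is the disjoint union of possibly empty sets $U_1,\ldots,U_k$ with
\[
L_{U_i}+\diag(q_i|_{U_i})\succeq0,\qquad i=1,\ldots,k .
\]
\end{lemma}
\begin{proof}
By induction it suffices to treat $k=2$. The Perron--Frobenius theorem, applied on each component, gives $u>0$ with $(L_U+\diag(q_1+q_2))u\ge0$ entrywise. Put $J_{xy}=a_{xy}(u(x)-u(y))$, and choose the partition $(U_1,U_2)$ to minimize
\[
\sum_{x\in U_1,\,y\in U_2}|J_{xy}|+\sum_{U_1}q_2u+\sum_{U_2}q_1u .
\]
Let $X\subseteq U_1$. Moving $X$ to $U_2$ cannot decrease this quantity, so
\[
\sum_{x\in X,\,y\in U_1\setminus X}|J_{xy}|-\sum_{x\in X,\,y\in U_2}|J_{xy}|+\sum_X(q_1-q_2)u\ge0 .
\]
Summing the inequality satisfied by $u$ over $X$ gives
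\[
\sum_{x\in X,\,y\in U_1\setminus X}J_{xy}+\sum_{x\in X,\,y\in U_2}J_{xy}+\sum_X(q_1+q_2)u\ge0 .
\]
Adding the two inequalities and using $J_{xy}\le|J_{xy}|$, we get
\begin{equation}\label{eq:sets}
\sum_{x\in X,\,y\in U_1\setminus X}(J_{xy})_++\sum_Xq_1u\ge0 .
\end{equation}

Given $f:U_1\to\RR$, put $g=f^2/u$. Apply \eqref{eq:sets} to $X=\{g>t\}$ and integrate over $t>0$:
\[
\sum_{x,y\in U_1}(J_{xy})_+\,(g(x)-g(y))_++\sum_{U_1}q_1f^2\ge0 .
\]
At most one orientation of each edge contributes to the first sum. Moreover,
\[
(u(x)-u(y))(g(x)-g(y))=(f(x)-f(y))^2-u(x)u(y)\Bigl(\frac{f(x)}{u(x)}-\frac{f(y)}{u(y)}\Bigr)^2 .
\]
The first sum is therefore at most $f^\top L_{U_1}f$. This proves the assertion for $U_1$, and the case of $U_2$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:terminals} for $p=\infty$]
On $U=V\setminus T$, put $q_i(x)=a_{xv_i}-d_x/(ks_1(T))$. Then
\[
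L_U+\diag(q_1+\cdots+q_k)=L_{UU}-D_{UU}/s_1(T)\succeq0 .
\]
Take the sets $U_i$ of Lemma~\ref{lem:split} and let $S_i=U_i\cup\{v_i\}$. The conclusion of the lemma reads $\hat L_{UU}\succeq D_{UU}/(ks_1(T))$. In particular $\hat L_{UU}$ is nonsingular, so the pieces are connected, and $\hat s_1\le ks_1(T)$.
\end{proof}

\section{Kemeny's constant of the pieces}\label{sec:main}
We can now prove the converse of \eqref{eq:lower}.

\begin{theorem}\label{th:main}
Let $G$ be a connected weighted undirected graph and let $1\le k<n$. Then
\[
\tau_k\le\min_{\cS}\sum_{i=1}^k\kappa(\hat G_i)\le836\,k\,\tau_k,
\]
where the minimum is over the connected partitions into exactly $k$ sets.
\end{theorem}
\begin{proof}
The lower bound is \eqref{eq:lower}. For the upper bound, take $T$ from Theorem~\ref{th:ground} and a $T$-partition from Theorem~\ref{th:terminals} with $p=1$. By \eqref{eq:pieces}, $\sum_i\kappa(\hat G_i)\le k\gamma(T)\le836k\tau_k$.
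\end{proof}

The following example shows that the factor in Theorem~\ref{th:terminals} is exact and that the factor in Theorem~\ref{th:main} has the right order.

\begin{example}\label{ex:hubs}
Take the complete bipartite graph with unit weights between a set $T$ of $k$ hubs and $N$ further vertices. Add loops so that each hub has degree $H\ge kN^2$. All the decay times $s_j(T)$ equal $1$. In a $T$-partition, each vertex outside $T$ keeps one of its $k$ edges, so all the $\hat s_j$ equal $k$. Thus equality holds in Theorem~\ref{th:terminals}.

Now consider any connected partition into at most $m$ sets, where $m\ge k$ is fixed. If two hubs $v,w$ lie in one piece, the test function $\be_v-\be_w$ gives $\hat t_1\ge H/N\ge kN$. Otherwise, the pieces are $k$ stars centred at the hubs and at most $m-k$ single vertices. A star with $j\ge1$ leaves has $j-1$ relaxation times equal to $k$. In both cases $\sum_i\kappa(\hat G_i)\ge k(N-m)$, whereas $\tau_k\le\gamma(T)=N$. Letting $N\to\infty$, we see that no factor smaller than $k$ is possible, however large $m$ is.

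For $N=1$ the graph is a tree. Every connected partition into exactly $k$ sets has $\sum_i\kappa(\hat G_i)=(1/k+1/H)^{-1}$, while $\tau_k\le1$. With exactly $k$ pieces, the order $k$ is therefore needed even for trees.
\end{example}

\subsection{The case of planar graphs}
Road networks, which motivate \cite{abcmp,bklm}, are often modelled by planar graphs. For these graphs, extra pieces do remove the factor $k$. Let $\beta_m$ be the largest number of edges in a simple minor of $G$ with $m+1$ vertices.

\begin{theorem}\label{th:planar}
Let $G$ be a connected weighted undirected graph and let $1\le k\le m<n$. There is a connected partition into exactly $m$ sets such that
\[
\sum_{i=1}^m\kappa(\hat G_i)\le\frac{\beta_m}{m-k+1}\,\tau_k .
\]
In particular, if $G$ is planar and $1\le k<n$, some connected partition into at most $2k-1$ sets has $\sum_i\kappa(\hat G_i)\le6\tau_k$.
\end{theorem}
\begin{proof}
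Give a spanning forest $F$ the weight $\wt(F)\prod_C\vol(C)$, and let $\Phi_j(G)$ be the total weight of the forests with $j$ trees. By \eqref{eq:forest} with $T=\emptyset$,
\[
\sum_j\Phi_j(G)z^j=\det(L+zD)=\Phi_1(G)\,z\prod_j(1+zt_j).
\]
Thus $\Phi_{j+1}(G)=\Phi_1(G)e_j(t)$. In particular, $\kappa(G)=\Phi_2(G)/\Phi_1(G)$, which is the formula of \cite{kz}.

Give each unordered connected partition into $m$ sets the weight $\prod_i\Phi_1(\hat G_i)$. These weights add up to $\Phi_m(G)$. The weighted sum of $\sum_i\kappa(\hat G_i)$ is
\[
\sum_{\cS}\sum_i\Phi_2(\hat G_i)\prod_{j\ne i}\Phi_1(\hat G_j).
\]
This expression counts each forest with $m+1$ trees once for every pair of its trees joined by an edge of $G$. There are at most $\beta_m$ such pairs. By \eqref{eq:sym}, the mean of $\sum_i\kappa(\hat G_i)$ is therefore at most
\[
\beta_m\frac{\Phi_{m+1}(G)}{\Phi_m(G)}=\beta_m\frac{e_m(t)}{e_{m-1}(t)}\le\frac{\beta_m}{m-k+1}\,\tau_k .
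\]
For planar graphs $\beta_m\le3m$. Take $m=2k-1$ if $2k-1<n$, and the partition into single vertices otherwise.
\end{proof}

\begin{Remark}
With $m=k$, Theorem~\ref{th:planar} gives the factor $k(k+1)/2$ for all graphs, which is better than $836k$ for small $k$. For instance, every connected graph with $n\ge3$ has a cut into two connected pieces with
\[
t_1-2\tau_2\le c(\cS)\le t_1 .
\]
Hence, whenever one slow mode dominates Kemeny's constant, some cut nearly attains the upper bound of \cite{bklm}, even if the graph has no cut-edge.
\end{Remark}

\section{The exponents $1<p<\infty$}\label{sec:counter}
We show that Theorem~\ref{th:terminals} covers all the exponents for which a bound independent of the graph is possible. In the graph below, any cut that preserves the decay time of one special vertex lengthens many other decay times.

\begin{theorem}\label{th:counter}
Let $1<p<\infty$ and $C>0$. There are a connected weighted undirected graph and a set $T=\{v_1,v_2\}$ such that:
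\begin{enumerate}
\item every $T$-partition satisfies $\|\hat s\|_p>C\|s(T)\|_p$;
\item every connected partition into two sets satisfies $\|\hat t\|_p>C\|(t_j)_{j\ge2}\|_p$.
\end{enumerate}
\end{theorem}
\begin{proof}
For a large integer $N$, set
\[
\omega=N^{(1-1/p)/2},\qquad r=\omega N^{1/p}=N/\omega,\qquad\rho=2^{-1/(2p)}.
\]
Take a complete binary tree of depth $N$ with root $v_1$. A vertex at depth $i\ge1$ has mass $2^{-i}\rho^{2i}$, and the edge to its parent has weight $2^{-i}$. Add two vertices $w$ and $v_2$, and join each of them to every leaf by an edge of weight $2^{-N}/r$. The mass of $w$ is $1/\omega$. The masses of $v_1$ and $v_2$ are both $H$; they do not affect the decay times.

\emph{The decay times before the cut.} Let $f\in\cF_T$. Let $x$ be a tree vertex at depth $i$, and let $\xi_1,\ldots,\xi_i$ be the increments of $f$ along the path from the root to $x$. By the Cauchy--Schwarz inequality,
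\[
f(x)^2\le(1-\rho)^{-1}\sum_{j\le i}\rho^{j-i}\xi_j^2 .
\]
A tree edge $e$ whose lower endpoint has depth $j(e)$ lies on the paths to $2^{i-j(e)}$ vertices at depth $i\ge j(e)$. Writing $a_e=2^{-j(e)}$ for its weight and $\xi_e$ for its increment, we obtain
\[
\|f\|^2\le(1-\rho)^{-2}\sum_e\rho^{2j(e)}a_e\xi_e^2+f(w)^2/\omega .
\]
The map $f\mapsto(\sqrt{a_e}\,\xi_e)_e$ is a contraction for the energy norm. So the eigenvalues of the first form on the right, relative to $\cE$, have $\ell_p$ norm at most
\[
(1-\rho)^{-2}\Bigl(\sum_{j=1}^N2^j\rho^{2jp}\Bigr)^{1/p}=(1-\rho)^{-2}N^{1/p}.
\]
The second form has rank one, with eigenvalue $R(w,T)/\omega\le2r/\omega=2N^{1/p}$. The triangle inequality for the Schatten norm gives
\begin{equation}\label{eq:before}
\|s(T)\|_p\le\bigl((1-\rho)^{-2}+2\bigr)N^{1/p}.
\end{equation}

\emph{The decay times after the cut.} Let $(S_1,S_2)$ be a $T$-partition. In this step, energies are those of the cut graph.

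Suppose first that $w\in S_1$. Let $f$ equal the depth on the tree vertices of $S_1$, let $f(w)=N$, and let $f=0$ on $S_2$. Its energy is at most $N$ and $\|f\|^2\ge N^2/\omega$. Thus $\hat s_1\ge\omega N^{1/p}$.

Suppose now that $w\in S_2$, and let $\theta$ be the fraction of the leaves that lie in $S_2$. Connectedness gives $\theta>0$. The test function $\be_w$ has energy $\theta/r$, so
\begin{equation}\label{eq:coarse}
\hat s_1\ge N^{1/p}/\theta .
\end{equation}
Next consider the connected components of the part of the tree that lies in $S_2$. A component whose top vertex has depth $i$ has mass at least $2^{-i}\rho^{2i}$ and contains at most $2^{N-i}$ leaves. The only surviving edges out of it go to $w$ and $v_2$, so its indicator has energy at most $2\cdot2^{-i}/r$. Its ratio of squared norm to energy is thus at least $r\rho^{2i}/2$.

The indicators of different components are orthogonal for both forms. The components contain all the leaves of $S_2$, so the numbers $2^{-i}=\rho^{2ip}$ add up to at least $\theta$. By the min--max principle,
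\begin{equation}\label{eq:fine}
\|\hat s\|_p\ge\tfrac12r\,\theta^{1/p}\ge\tfrac12\omega\theta N^{1/p}.
\end{equation}
Taking the geometric mean of \eqref{eq:coarse} and \eqref{eq:fine}, we find
\[
\|\hat s\|_p\ge\sqrt{\omega/2}\;N^{1/p}.
\]
This bound also holds when $w\in S_1$. Since $p>1$, we have $\omega\to\infty$ as $N\to\infty$. By \eqref{eq:before}, we can fix $N$ so that every $T$-partition has $\|\hat s\|_p>2C\|s(T)\|_p$. This proves the first assertion.

\emph{The relaxation times.} By \eqref{eq:interlace}, $\|(t_j)_{j\ge2}\|_p\le\|s(T)\|_p$ for all $H$. If a connected partition puts $v_1$ and $v_2$ in one piece, the test function $\be_{v_1}-\be_{v_2}$ shows that $\hat t_1\to\infty$ as $H\to\infty$.

Otherwise it is a $T$-partition. The relaxation times of $\hat G_i$ are the eigenvalues, relative to the energy, of the form $\|f\|^2-\langle f,\ones\rangle^2/\vol(S_i)$ on the functions on $S_i$ that vanish at $v_i$. By the Cauchy--Schwarz inequality, this form is at least $\|f\|^2/2$ once $H\ge2\vol(V\setminus T)$. Then $\hat t_j\ge\hat s_j/2$ for all $j$. There are finitely many partitions, so the second assertion holds for large $H$.
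\end{proof}

\section{Conclusions}\label{sec:conc}
The spectral bound on the centrality of a cut-edge has a converse for general cuts. Every connected weighted undirected graph with more than $k$ vertices can be divided into exactly $k$ connected pieces whose Kemeny constants add up to $O(k)$ times the spectral lower bound $\tau_k$. This order is optimal. It comes from confining the walk to its piece, since choosing $k$ absorbing vertices costs only an absolute constant. For planar graphs, allowing up to $2k-1$ pieces reduces the whole loss to a factor $6$. No corresponding bound holds for the sum of the $p$th powers of the relaxation times when $1<p<\infty$, already for two pieces.

The constant $836$ has not been optimized. Its best value, and the behaviour of these cuts on real road networks, are not addressed here.

\end{document}
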